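# The Minimax Cost of Delay and Data Heterogeneity under Server-Side Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Cached update calibration (Wang et al., 2023) treats data heterogeneity in asynchronous federated learning at the server, while the clients keep running plain local SGD. We determine, up to logarithmic factors, the best running time of any method of this kind, for strongly convex objectives at high accuracy and low gradient noise. It is

$$\tau_{\max}\sqrt{1+\frac{\delta}{\mu}}+\sqrt{\frac{L}{K\mu}}+\min\bigg\{\sqrt{\frac L\mu},\ \Big(\frac{\rho\,\sigma_g}{\mu^2}\Big)^{1/4}\bigg\}.$$

Here $\tau_{\max}$ is the maximum delay, $K$ the number of local steps, $L/\mu$ the condition number and $\rho$ the Lipschitz constant of the Hessians. The clients' gradients differ by at most $\sigma_g$ from the global gradient, and their Hessians by at most $\delta$ from the global Hessian. Thus delay multiplies only the Hessian heterogeneity. Client drift has a separate, unavoidable cost, which grows as the fourth root of $\sigma_g$ and is paid at the speed of the fastest client. The lower bound covers randomized servers with unlimited memory. The matching method converges linearly without changing client code, by using local training from perturbed starting points as a preconditioner.

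## 1. Introduction

In FedAvg (McMahan et al., 2017), clients receive a model, run several SGD steps on their own data and return the result. Asynchronous variants such as FedBuff (Nguyen et al., 2022) let fast clients proceed while slow ones are still working. Wang et al. (2023) observed that delay and heterogeneity multiply in the convergence bound for this framework. Their method, CA²FL, removes that product from the bound by caching updates at the server. Its appeal is that nothing changes on the clients.

This leaves two questions. Which interaction between delay and heterogeneity is intrinsic? And how much is lost by leaving the clients unchanged? The analysis of CA²FL controls client drift by taking a local learning rate of order $1/(K\sqrt T)$, so that local training approaches a minibatch gradient. Methods that converge linearly while profiting from local steps, such as DANE, SCAFFOLD and ProxSkip, alter the clients' updates (Shamir et al., 2014; Karimireddy et al., 2020; Mishchenko et al., 2022).

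We answer both questions for strongly convex problems in the regime where communication, rather than sampling noise, is the bottleneck. Our contributions are as follows.

- We prove a lower bound for every server whose clients run local SGD. Its drift term $(\rho\sigma_g/\mu^2)^{1/4}$ persists with no delay, identical client Hessians and many local steps.
- We give a server-side method, Cache-and-Probe (CaP), that matches all three terms up to logarithms. The best earlier high-accuracy guarantee we know for unchanged clients is $\widetilde{\mathcal O}(\tau_{\max}\sqrt{1+\delta/\mu}+\sqrt{L/\mu})$, obtained by using them as gradient oracles in the method of Kovalev et al. (2022). CaP replaces $L$ by $L/K+\min\{L,\sqrt{\rho\sigma_g}\}$.
- We show that client-side correction can save a polynomial factor, but saves at most logarithmic factors once delay or Hessian heterogeneity is large enough.

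## 2. Preliminaries

**Federated objective.** We minimize

$$f(x)=\frac1N\sum_{i=1}^NF_i(x),\qquad x\in\mathbb R^d,$$

where each $F_i$ is $\mu$-strongly convex and $L$-smooth, with a $\rho$-Lipschitz Hessian. The minimizer satisfies $\|x^*\|\le D$, and we seek $\hat x$ with $\|\hat x-x^*\|\le\varepsilon$.

**Server-side methods.** A *job* consists of a model, a learning rate $\eta_l\in(0,1/L]$ and a number of steps $k\le K$. The client runs $k$ SGD steps on $F_i$ from that model and returns the last iterate. A *server-side method* is any rule, possibly randomized, that sends jobs to idle clients based on all earlier answers. Different clients may receive different jobs. FedAvg with any server optimizer, FedBuff, CA²FL and its quantized version are examples.

**Delay.** Time is measured in rounds, one round being the response time of the fastest client, client 1. Every other client answers within $\tau_{\max}$ rounds. The synchronous setting is $\tau_{\max}=1$.

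**Two kinds of heterogeneity.** We bound $\|\nabla F_i-\nabla f\|$ by $\sigma_g$ and $\|\nabla^2F_i-\nabla^2f\|$ by $\delta$. Define

$$\lambda_*=\frac LK+\min\{L,\sqrt{\rho\sigma_g}\},\qquad T_*=\tau_{\max}\sqrt{1+\frac\delta\mu}+\sqrt{\frac{\lambda_*}\mu}.$$

**Theorem 2.1** (*Informal*; see Theorem B.4). *For any positive gradient noise and sufficiently small $\varepsilon$, every server-side method needs $\widetilde\Omega(T_*)$ rounds.*

*Remark 2.2.* Call $t=K\eta_l$ the *duration* of a job. In that time a client can drift a distance $t\sigma_g$, over which its Hessian can change by $\rho t\sigma_g$. To resolve curvature of size $1/t$, this change must stay below $1/t$. The useful duration is therefore about $1/\sqrt{\rho\sigma_g}$. The theorem shows that no choice of starting points evades this limit.

## 3. Proposed Method: CaP

Write $F=F_1$, and let $\Phi_t(y)$ be the result of a $K$-step job of duration $t\le K/L$ on client 1, started at $y$. We describe the method without noise. A job of very short duration reveals a gradient. A *sweep* sends such a job to all clients at a point $x$. Within $\tau_{\max}$ rounds it yields $\nabla f(x)$ and the *calibration vector*

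$$c(x)=\nabla f(x)-\nabla F(x).$$

For sufficiently large absolute constants $C_1,C_2$, set

$$\Gamma=\max\Big\{2,N,\frac L\mu,\frac D\varepsilon,\frac{\sigma_g}{\mu D},\frac{\mu D}{\sigma_g}\Big\},\qquad \theta=\mu+\delta,\qquad a=\frac1\theta,\qquad G=C_1\sigma_g,$$

$$\lambda=4\theta+\frac LK+\min\{L,C_2\sqrt{\rho G\log\Gamma}\},\qquad \Lambda=\lambda+\theta.$$

**Long steps.** A pair $(x,g)$ is a *$b$-step* for a function $\phi$ at $y$ if

$$\phi(u)\ge\phi(x)+\langle g,u-y\rangle+\frac b2\|g\|^2\quad\text{for all }u.\tag{3.1}$$

A gradient step has $b=1/L$. We will construct longer steps and use them in Nesterov's recursion

$$\alpha_k^2=bA_{k+1},\quad A_{k+1}=A_k+\alpha_k,\quad y_k=\frac{A_kx_k+\alpha_kv_k}{A_{k+1}},\quad v_{k+1}=v_k-\alpha_kg_k,\tag{3.2}$$

where $\alpha_k>0$ and $(x_{k+1},g_k)$ is a $b$-step at $y_k$.

For an $m$-strongly convex $\phi$, the routine $\mathrm{Acc}(\phi,m,b,x_0)$ runs $\mathcal O(\log\Gamma)$ epochs of (3.2). An epoch starts with $v_0=x_0$ and $A_0=1/m$, and ends once $A_k\ge8/m$. Its last $x_k$ starts the next epoch.

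**Algorithm 1** CaP

Output $\mathrm{Acc}(f,\mu,a/2,0)$, computing the step at each query $y$ as follows.

1. *Trial run.* Put $t=\min\{a,K/L\}$. Run (3.2) with $b=t$, $A_0=0$, $x_0=v_0=y$, $x_{k+1}=\Phi_t(y_k)$ and $g_k=(y_k-x_{k+1})/t$. Stop at the first $n$ with $A_n\ge16a$.
2. Among $k\le n$ with $A_k\ge a$, let $k^*$ maximize $\|v_k-y\|$. Put $\bar g=(y-v_{k^*})/A_{k^*}$.
3. If $\|\bar g\|\ge400\sigma_g$, draw $k<k^*$ with probability $\alpha_k/A_{k^*}$, and draw $j$ uniformly from $\{0,\dots,K-1\}$. Rerun the first $j$ steps of job $k$ to get a point $Z$. Sweep at $Z$ and **return** $(x_{k^*},\bar g+c(Z))$.
4. Otherwise sweep at $y$ and cache $c(y)$. Define $h(x)=\langle c(y),x\rangle+\frac\theta2\|x-y\|^2$ and $\psi=F+h$.
5. Compute $p=\mathrm{Acc}(\psi,\theta,\frac1{3\lambda},x_n)$ using Algorithm 2. Sweep at $p$ and **return** $(p,\nabla f(p))$.

**Algorithm 2** A step for $\psi$ at $w$, using only client 1

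1. If $\lambda\ge L$, **return** $(w-\nabla\psi(w)/(2\lambda),\nabla\psi(w))$.
2. Put $x=\Phi_{1/\lambda}(w)$ and $g=\lambda(w-x)$. If $\|g\|\ge8G$, **return** $(x,g+\nabla h(w))$.
3. Put $\chi=\psi+\frac\lambda2\|\cdot-w\|^2$, $\kappa=1/(L+\Lambda)$ and $s_j=2^{-j}/\Lambda$. Let $J$ be the first index with $s_J\le\kappa/2$. From $z=x$, repeat $\mathcal O(\log\Gamma)$ times:
$$z\leftarrow z-\frac14\sum_{j=0}^Js_j\,\frac{\Phi_{s_j}(x+\kappa\nabla\chi(z))-\Phi_{s_j}(x)}{\kappa}.\tag{3.3}$$
4. **Return** $(z,\lambda(w-z))$.

**Probing.** Two jobs from nearby starting points share most of their drift. Their difference in (3.3) applies roughly $\exp(-s_j\nabla^2F)$ to a vector chosen by the server. Summing over dyadic durations approximates $(\nabla^2F+\Lambda I)^{-1}$ within a constant factor. The server thus takes Newton-like steps on an objective that the client never receives.

**Discussion.** Probing is reliable only where the Hessian is nearly constant, which by itself would give a local result. The two tests make it global. If uncorrected training moves far, its progress outweighs its drift and the step is accepted. Otherwise the relevant points are close together and probing applies. Sampling $Z$ lets one sweep calibrate an entire trial run, which keeps $\tau_{\max}$ out of the term $\sqrt{L/(K\mu)}$.

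## 4. Convergence Analysis

**Theorem 4.1** (*Informal*; see Theorem B.5). *Let $\sigma^2$ bound the gradient variance. If $\sigma/\sqrt K$ is polynomially small, CaP finds an $\varepsilon$-accurate solution in $\widetilde{\mathcal O}(T_*)$ rounds.*

*Remark 4.2.* Together with Theorem 2.1, this identifies $T_*$ as the minimax time, up to logarithms. Once $K\ge L/\sqrt{\rho\sigma_g}$, the upper bound depends on $L$ only logarithmically. The noise condition holds for every $K$ with sufficiently accurate gradients, and for every $\sigma$ with polynomially large $K$.

*Remark 4.3.* The joint effect of delay and heterogeneity is exactly the term $\tau_{\max}\sqrt{\delta/\mu}$. If only $\sigma_g$ is bounded, then $\delta$ can be of order $\min\{L,\sqrt{\rho\sigma_g}\}$, and delay does multiply a power of $\sigma_g$. With similar Hessians, the two costs add.

## 5. Comparison with Client-Side Correction

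The first term of the lower bound holds even if clients may run any program that makes $K$ stochastic gradient calls per job. This gives the following comparison.

**Corollary 5.1.** *Under the hypotheses of Theorems B.4 and B.5:*

1. *If $\tau_{\max}^2(\mu+\delta)=\Omega(\lambda_*)$, then CaP is optimal up to logarithms even among methods that modify the clients.*
2. *If $\tau_{\max}=1$, $\delta=0$ and $K\ge C(L/\mu)\log\Gamma$, then modified clients need at most two rounds, whereas unchanged clients need $\widetilde\Omega(\min\{\sqrt{L/\mu},(\rho\sigma_g/\mu^2)^{1/4}\})$.*

*Proof.* In case 1, the first term dominates $T_*$. In case 2, $c(x)$ is constant, so one sweep finds it. Client 1 then adds it to its gradients and runs SGD on $f$ for duration $C\mu^{-1}\log\Gamma$. Lemma D.4(d) controls the noise. The lower bound is Theorem B.4. □

## 6. Conclusions

Server-side calibration can separate delay from gradient heterogeneity. What it cannot remove is an additive drift cost, governed by the curvature scale $\sqrt{\rho\sigma_g}$.

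The characterization concerns strongly convex objectives, whereas Wang et al. (2023) study nonconvex ones. It assumes one persistently fast client and does not address the regime dominated by sampling noise. The lower bound needs small $\varepsilon$ and positive noise, although it depends on the noise level only logarithmically. We have not optimized constants or evaluated CaP experimentally.

## A. Related Work

**Unchanged clients.** Under essentially our assumptions, the Local SGD bound of Patel et al. (2024) contains the terms $\rho^2\sigma_g^4/(\mu^5T^4)+\delta^2\sigma_g^2/(\mu^3T^2)$. Its round count is therefore polynomial in $1/\varepsilon$. Patel et al. (2026) refine the bounds for that algorithm, and Mangold et al. (2024) reduce its bias by extrapolation. Charles & Konečný (2021) show that local steps both precondition and distort quadratic objectives. For homogeneous data, Khaled et al. (2025) obtain the effective smoothness $L/K$ with an accelerated server. Theorem B.4 shows that this dependence on $K$ is optimal in our setting.

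**Similarity and asynchrony.** The communication cost $\sqrt{\delta/\mu}$ is due to Arjevani & Shamir (2015), and our Instance III adapts their alternating chain. Lines 4–5 of Algorithm 1 follow DANE and Kovalev et al. (2022), with the step criterion of Monteiro & Svaiter (2013). Our timing model follows Tyurin & Richtárik (2023). Tyurin (2026) shows that similarity does not remove the cost of slow clients in stochastic optimization, which complements our low-noise regime.

**Techniques.** We use Nesterov's (2004) acceleration and quadratic chain, random rotations (Woodworth & Srebro, 2016), unbiased rounding (Alistarh et al., 2017) and noise that hides coordinates (Arjevani et al., 2023). Inverting a matrix by sums of exponentials (Sachdeva & Vishnoi, 2013), exploiting a locally stable Hessian (Carmon et al., 2020) and sampling a gradient along a path (Cutkosky et al., 2023) are also known ideas. A related scale $\sqrt{\rho\sigma}$, caused by noise, appears in Woodworth et al. (2021). To our knowledge, the drift construction of Appendix C and the accept-or-probe argument of Appendix D are new.

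## B. Assumptions and Formal Statements

**Assumption B.1** (Smoothness). Each $F_i$ is $C^2$, with $\mu I\preceq\nabla^2F_i\preceq LI$ and $\|\nabla^2F_i(x)-\nabla^2F_i(y)\|\le\rho\|x-y\|$, where $0<\rho\le\infty$. Also $\|x^*\|\le D$.

**Assumption B.2** (Variance and heterogeneity). Each local step uses a fresh unbiased gradient estimate of variance at most $\sigma^2$. For all $i$ and $x$, we have $\|\nabla F_i(x)-\nabla f(x)\|\le\sigma_g$ and $\|\nabla^2F_i(x)-\nabla^2f(x)\|\le\delta$, where $\sigma_g>0$.

We take $\delta\le\min\{L,2\sqrt{\rho\sigma_g}\}$ without loss of generality. Indeed, a central difference of $\nabla(F_i-f)$ with spacing $s$ gives $\|\nabla^2(F_i-f)\|\le\sigma_g/s+\rho s$.

**Assumption B.3** (Bounded delay). A client holds one job at a time. Client 1 answers in one round, and every client answers in between $1$ and $\tau_{\max}$ rounds.

The server knows these parameters. Below, $c_0$, $C$ and the constants in $\mathcal O(\cdot)$ and $\Omega(\cdot)$ are absolute.

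**Theorem B.4** (Lower bound). *Let $N$ be even, $\sigma>0$ and $\varepsilon\le c_0\min\{D,\sigma_g\sqrt\mu/L^{3/2}\}$. Put $\Gamma'=\max\{\Gamma,K,\mu D/\sigma,\mu/(\rho D)\}$, and let $d\ge(\tau_{\max}\Gamma')^C$. Suppose a server-side method succeeds within $T$ rounds with probability at least $2/3$ on every instance satisfying Assumptions B.1–B.3. Then*

$$T=\Omega\Big(\tau_{\max}\sqrt{1+\delta/\mu}+\frac{\sqrt{\lambda_*/\mu}}{\log\Gamma'}\Big).$$

*The first term also holds for arbitrary client programs making at most $K$ stochastic gradient calls per job.*

**Theorem B.5** (Convergence of Algorithm 1). *Under Assumptions B.1–B.3, if $\sigma/\sqrt K\le\mu D\,\Gamma^{-C}$, then with probability at least $9/10$ CaP returns $\hat x$ with $\|\hat x-x^*\|\le\varepsilon$. In any dimension, its number of rounds is*

$$\mathcal O\Big(\tau_{\max}\sqrt{1+\delta/\mu}\,\log\Gamma+\sqrt{1+\lambda_*/\mu}\,\log^5\Gamma\Big).$$

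## C. Lower Bound for Server-Side Methods

*Proof of Theorem B.4.* Notation introduced here is local to this appendix.

**One slow answer is necessary.** Let $F_1=\frac\mu2\|x\|^2$, and let $F_i=F_1\pm\langle b,x\rangle$ for $i\ge2$, with a common random sign and $\|b\|=\min\{\sigma_g,\mu D\}$. The two possible minimizers are more than $2\varepsilon$ apart. If the clients $i\ge2$ have delay $\tau_{\max}$, the sign is unknown before that time. Hence $T\ge\tau_{\max}$.

**Hard functions.** We use three instances, each with a curvature scale $\lambda$ and a length scale $r$. Assume $\lambda\ge1024\mu$, since otherwise the corresponding bound follows from $T\ge\tau_{\max}$. Put $m=\mu/\lambda$ and $n=2\lfloor1/(8\sqrt m)\rfloor\ge8$.

Fix a unit vector $e$, and let $V=(v_1,\dots,v_n)$ be a uniformly random orthonormal system in $e^\perp$. Let $W^{\rm odd}$ be the $n\times n$ matrix with entries $1/2$ at $(j,j+1)$ and $(j+1,j)$ for odd $j$, and zeros elsewhere. Define $W^{\rm even}$ likewise, and let $\bar W$ be their average. With $\gamma=1/(1+\|x\|^2)$ and $B_i=\frac12I+VW_iV^\top$, set

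$$\widetilde F_i(x)=\frac{1+m}2\|x\|^2-\frac\gamma2x^\top B_ix-\alpha\langle v_1,x\rangle-\beta_i\langle e,x\rangle,\qquad F_i(x)=\lambda r^2\widetilde F_i(x/r).$$

The parameters are as follows, for a small absolute constant $c$. Where two values appear, the first is for $i\le N/2$ and the second for $i>N/2$.

| Instance | $\lambda$ | $r$ | $W_i$ | $\beta_i$ | Delay for $i\ge2$ |
|---|---|---|---|---|---|
| I (drift) | $c\min\{L,\sqrt{\rho\sigma_g}\}$ | $c\sigma_g/\lambda$ | $\bar W$ | $4,-4$ | $1$ |
| II (short jobs) | $cL/K$ | $\max\{c\sigma_g/\lambda,\lambda/(c\rho)\}$ | $\bar W$ | $0$ | $1$ |
| III (stragglers) | $c\delta$ | $c\sigma_g/\lambda$ | $W^{\rm odd},W^{\rm even}$ | $0$ | $\tau_{\max}$ |

Since $0\preceq B_i\preceq I$, Lemma C.1 shows that $F_i$ is $\mu$-strongly convex. The map $z(x)=\sqrt\gamma\,x$ and its first three derivatives are bounded by absolute constants, so the same holds for $\gamma x^\top B_ix=z^\top B_iz$.

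The smoothness and Hessian heterogeneity are therefore $\mathcal O(\lambda)$, the Hessian Lipschitz constant is $\mathcal O(\lambda/r)$, and the gradient heterogeneity is $\mathcal O(\lambda r)$. In Instance I the Hessians coincide, and in Instance II the clients coincide. The required bounds on these quantities thus hold for small $c$.

From now on we work with $\widetilde F_i$. The learning rate becomes $\eta=\lambda\eta_l\le1/2$, and $\eta K\le1$ in Instance II.

**The minimizer.** By continuity, choose $\alpha>0$, independently of $V$, so that $\|x^*\|=\min\{\sqrt m,D/r\}$. With $B=\frac12I+V\bar WV^\top$, stationarity reads

$$\Big(\frac12+m'\Big)x^*-V\bar WV^\top x^*=\frac\alpha\gamma v_1,\qquad m'=m+(1+m)\|x^*\|^2+\gamma x^{*\top}Bx^*\in[m,4m].$$

In particular $\alpha\le1$ and $x^*\in\operatorname{span}V$. Solving the three-term recurrence shows that $\langle v_j,x^*\rangle$ is proportional to $\sinh(q(n+1-j))$, where $\cosh q=1+2m'$.

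Now $qn\le4\sqrt m\,n\le1$, and $s\le\sinh s\le1.2s$ on $[0,1]$. Also $\sum_{k\le n/2}k^2\ge\frac18\sum_{k\le n}k^2$. For the projection $\Pi$ onto $\operatorname{span}\{v_j:j>n/2\}$, this gives

$$\|\Pi x^*\|\ge\|x^*\|/4.\tag{C.1}$$

The hypothesis on $\varepsilon$ ensures $\varepsilon/r\le\|x^*\|/8$.

**Stochastic gradients.** Put $w=V^\top z$ and $\vartheta=\min\{m,\sigma/(\lambda r)\}/(2\sqrt n)$. Round the coordinates of $w$ independently. If $|w_j|\ge\vartheta$, keep $\hat w_j=w_j$. Otherwise let $\hat w_j=\vartheta\operatorname{sign}(w_j)$ with probability $|w_j|/\vartheta$, and $\hat w_j=0$ with the remaining probability. The oracle returns

$$ax-\sqrt\gamma\,VW_i\hat w-\alpha v_1-\beta_ie,\qquad a=1+m-\frac\gamma2+\gamma\Big(\frac{\|z\|^2}2+\hat w^\top W_i\hat w\Big).\tag{C.2}$$

With $w$ in place of $\hat w$, this is $\nabla\widetilde F_i(x)$. It is unbiased because $W_i$ has zero diagonal.

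We have $\|\hat w-w\|\le\vartheta\sqrt n$ and $|\hat w^\top W_i\hat w-w^\top W_iw|\le2\vartheta\sqrt n\le m$. The error of (C.2) is thus at most $2\vartheta\sqrt n\le\sigma/(\lambda r)$, as Assumption B.2 requires. Moreover,

$$1-\frac\gamma2\le a\le2,\qquad\mathbb E|\hat w_j|=|w_j|,\qquad\mathbb P(\hat w_j\ne0)\le\frac{|w_j|}\vartheta.\tag{C.3}$$

Put $\iota=(d-n)^{-1/2}$. Suppose $\|u\|\le1$ and $u$ depends only on $v_1,\dots,v_J$ and on randomness independent of $V$. Rotational symmetry then gives

$$\mathbb E\langle v_j,u\rangle^2\le\iota^2\qquad(j>J).\tag{C.4}$$

**Bounding progress in Instances I and II.** Let $\ell=\lceil\log_2(CNnK^2/\vartheta)\rceil=\mathcal O(\log\Gamma')$ and $J_s=1+s\ell$. Suppose $J_T\le n/2$.

Define a *censored* run, using the same randomness, in which a job started at time $s$ sets $\hat w_j=0$ for all $j\ge J_s+\ell$. By (C.2) and induction, everything the server has seen by time $s$ in this run depends on $V$ only through $v_1,\dots,v_{J_s}$.

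Apply Lemma C.2 to the uncensored version of each job in the censored run. By (C.4), its parameter $\omega$ has mean at most $n\iota$. There are at most $Nn$ jobs. So the censored and true runs differ with probability at most

$$\mathcal O\big(NnK^2(2^{-\ell}+n\iota)/\vartheta\big)\le1/20.$$

**Bounding progress in Instance III.** Let $J_s=2+2\lfloor s/\tau_{\max}\rfloor$, and again suppose $J_T\le n/2$. For a job started at time $s$, censor the indices $j>J_s$ if $i\le N/2$, and the indices $j>J_s+1$ otherwise.

In both cases $W_i$ has no entry joining a censored index to an uncensored one. The job therefore uses only the uncensored $v_j$. Clients in the second half answer at time $s+\tau_{\max}$, when $J_s$ has increased by two. So the server's view at time $s$ again depends only on $v_1,\dots,v_{J_s}$.

By (C.3) and (C.4), each censored coordinate is nonzero with probability at most $\iota/\vartheta$ per gradient call. The runs differ with probability at most $NTKn\iota/\vartheta\le1/20$. This argument does not depend on how clients choose their query points.

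**Combining the bounds.** By (C.1), success requires $\|\Pi\hat x\|\ge\|x^*\|/8$ and $\|\hat x\|\le2\|x^*\|$. In a censored run with $J_T\le n/2$, (C.4) bounds the probability of this by $256n\iota^2\le1/20$. The true success probability, averaged over $V$, is then at most $1/10$.

Hence $J_T>n/2$. This gives $T=\Omega(n/\ell)$ in Instances I and II, and $T=\Omega(\tau_{\max}n)$ in Instance III. Since $n=\Theta(\sqrt{\lambda/\mu})$, the largest of these bounds and $\tau_{\max}$ proves the theorem. □

### C.1. Supporting Lemmas

**Lemma C.1.** *If $0\preceq B\preceq I$, then $x\mapsto\frac12\|x\|^2-\frac{x^\top Bx}{2(1+\|x\|^2)}$ is convex.*

*Proof.* Put $p=\langle x,u\rangle$, $q=x^\top Bx$ and $A=I-B$. The second derivative in direction $u$ is

$$\begin{aligned}
&\|u\|^2-\gamma u^\top Bu+4\gamma^2p\,u^\top Bx+\gamma^2q\|u\|^2-4\gamma^3qp^2\\
&\qquad\ge\big(u^\top Au-4\gamma^2p\,u^\top Ax\big)+4\gamma^2p^2-4\gamma^3qp^2.
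\end{aligned}$$

Completing the square bounds the bracket below by $-4\gamma^4p^2x^\top Ax\ge-4\gamma^3p^2(\|x\|^2-q)$. The total is at least $4\gamma^2p^2(1-\gamma\|x\|^2)\ge0$. □

**Lemma C.2** (Drift limits progress). *In Instance I or II, fix $V$, integers $J,\ell\ge1$ and any job with starting point $x_0$. Let $\omega=\sum_{j>J}\omega_j$, where $\omega_j=|\langle v_j,x_0\rangle|/\|x_0\|$, or $\omega_j=0$ if $x_0=0$. The probability that some $\hat w_j$ with $j\ge J+\ell$ is nonzero during the job is $\mathcal O(K^2(2^{-\ell}+\omega)/\vartheta)$.*

*Proof.* A subscript $k$ denotes the value at local step $k$. Let $I_k=\mathbf 1\{\gamma_k>1/2\}$. We first show that, always,

$$\eta\sum_kI_k\le2.\tag{C.5}$$

In Instance II this follows from $\eta K\le1$. In Instance I, take $\beta_i=4$ by symmetry. Then $s_k=\langle e,x_k\rangle$ satisfies $s_{k+1}=(1-\eta a_k)s_k+4\eta$. It increases by at least $2\eta$ while below $1$, and stays at least $1$ afterwards. Since $I_k=1$ implies $|s_k|<1$, there are at most $1/\eta+1$ such steps.

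Next write $x_k=P_kx_0+u_k$ with $P_k=\prod_{j<k}(1-\eta a_j)$. Then $u_0=0$ and

$$u_{k+1}=(1-\eta a_k)u_k+\eta\big(\sqrt{\gamma_k}\,V\bar W\hat w_k+\alpha v_1+\beta_ie\big).$$

The last bracket has norm at most $6$, and $a_k\ge1/2$, so $\|u_k\|\le12$. Hence $\sqrt{\gamma_k}P_k\|x_0\|\le\sqrt{\gamma_k}(\|x_k\|+12)\le13$, however large $x_0$ is. It follows that

$$|w_{k,j}|\le\sqrt{\gamma_k}\,|\langle v_j,u_k\rangle|+13\omega_j\qquad(j>J).\tag{C.6}$$

Let $\pi_j=2^{\min\{j-J,\ell\}}$ and $U_k=\sum_{j>J}\pi_j|\langle v_j,u_k\rangle|$. We have $\pi_{j-1}+\pi_{j+1}\le3\pi_j$ and $|w_{k,J}|\le1$. By (C.3) and (C.6),

$$\mathbb E[U_{k+1}\mid\text{past}]\le\Big(1-\eta+\frac{\eta\gamma_k}2+\frac{3\eta\gamma_k}4\Big)U_k+1+10\cdot2^\ell\omega.$$

The coefficient of $U_k$ is at most $1+\eta I_k$. So the mean of $U_k/\prod_{j<k}(1+\eta I_j)$ grows by at most $1+10\cdot2^\ell\omega$ per step. By (C.5),

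$$\mathbb EU_k\le\exp(2)\,K(1+10\cdot2^\ell\omega).$$

Finally, (C.3) and (C.6) bound the probability of the event at step $k$ by $(2^{-\ell}\mathbb EU_k+13\omega)/\vartheta$. Sum over $k<K$. □

## D. Convergence Analysis for CaP

We allow the following relaxation of (3.1):

$$\phi(u)\ge\phi(x)+\langle g-\xi,u-y\rangle+\frac b2\|g\|^2-\varepsilon_0\quad\text{for all }u.\tag{D.1}$$

Here $\|\xi\|\le2\sigma_g$, and $\xi$ has mean zero given the history before the step. We call $\varepsilon_0$ the *error* of the step. Unless stated otherwise, $\xi=0$ and $\varepsilon_0=0$.

Lemmas D.1–D.3 assume exact jobs and gradients. Noise is handled in the proof of the theorem. We repeatedly use the following identity, which follows from (3.2):

$$A_k\langle g_k,x_k-y_k\rangle+\alpha_k\langle g_k,u-y_k\rangle+\frac{bA_{k+1}}2\|g_k\|^2=\frac{\|v_{k+1}-u\|^2-\|v_k-u\|^2}2.\tag{D.2}$$

Also $\sqrt b/2\le\sqrt{A_{k+1}}-\sqrt{A_k}\le\sqrt b$.

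**Lemma D.1** (Outer step). *If the test in line 3 of Algorithm 1 succeeds, the returned pair satisfies (D.1) for $f$, with $b=a/2$, $\varepsilon_0=0$ and $\xi=c(Z)-\mathbb E_Zc(Z)$. Otherwise, with $p^*=\arg\min\psi$,*

$$\psi(x_n)-\psi(p^*)=\mathcal O(a\sigma_g^2),\qquad\|p^*-y\|=\mathcal O(a\sigma_g),$$

*and $(p^*,\nabla f(p^*))$ is an $a$-step for $f$ at $y$.*

*Proof.* **Bounding the trial run.** We have $16a\le A_n\le25a$. Let $\ell_k$ be the average linearization along job $k$, as in Lemma D.4. Apply part (a) of that lemma at $x_k$ with weight $A_k$, and at $u$ with weight $\alpha_k$. Summing and using (D.2) gives

$$A_kF(u)\ge\sum_{j<k}\alpha_j\ell_j(u)\ge A_kF(x_k)+\frac{\|v_k-u\|^2-\|y-u\|^2}2.\tag{D.3}$$

Moreover $A_{k+1}x_{k+1}=A_kx_k+\alpha_kv_{k+1}$. So all $x_k$ and $y_k$ are convex combinations of the $v_j$, and lie within $r=\max_{j\le n}\|v_j-y\|$ of $y$.

Let $q$ minimize $F(u)+\|u-y\|^2/(2A_n)$, and put $r_0=\|y-q\|$. Then $\nabla F(q)=(y-q)/A_n$. Convexity and (D.3) at $u=q$ give

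$$\|v_k-q\|^2+\frac{2A_k}{A_n}\langle y-q,x_k-q\rangle\le r_0^2.\tag{D.4}$$

Thus $M=\max_k\|v_k-q\|$ satisfies $M^2\le r_0^2+2r_0M$, and $r\le M+r_0\le4r_0$.

For $k=n$, insert $\|v_n-q\|^2\ge r_0^2+2\langle y-q,v_n-y\rangle$ into (D.4). This yields $r_0\le\|v_n-y\|+\|x_n-y\|$. In the convex combination defining $x_n$, the $v_k$ with $A_k<a$ have total weight below $1/16$. Writing $A=A_{k^*}$, we obtain

$$\frac r4\le r_0\le2A\|\bar g\|+\frac r{16},\qquad\text{and hence}\qquad r\le11A\|\bar g\|.\tag{D.5}$$

**Large displacement.** Put $x=x_{k^*}$ and $R=f-F$. Lemma D.4(b) gives $\|Z-y\|\le3r$ and $\|Z-x\|\le4r$. The function $R$ is $\sigma_g$-Lipschitz. By convexity of $f$ and (D.3),

$$\begin{aligned}
f(u)&\ge\frac1A\sum_{j<k^*}\alpha_j\ell_j(u)+\mathbb E_Z\big[R(Z)+\langle c(Z),u-Z\rangle\big]\\
&\ge f(x)+\langle\bar g+\mathbb E_Zc(Z),u-y\rangle+\frac A2\|\bar g\|^2-7r\sigma_g.
\end{aligned}$$

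If $\|\bar g\|\ge400\sigma_g$, then (D.5) gives $7r\sigma_g\le A\|\bar g\|^2/5$. What remains is $\frac3{10}A\|\bar g\|^2\ge\frac a4\|\bar g+c(Z)\|^2$, as required.

**Small displacement.** Now $r$ and $r_0$ are $\mathcal O(a\sigma_g)$ by (D.5). Hence $\|\nabla F(q)\|=\mathcal O(\sigma_g)$, and $\|\nabla h\|=\mathcal O(\sigma_g)$ on the segment from $q$ to $x_n$. By (D.3), $F(x_n)\le F(q)+r_0^2/(2A_n)$. Therefore

$$\psi(x_n)\le\psi(q)+\mathcal O(a\sigma_g^2),\qquad\|\nabla\psi(q)\|=\mathcal O(\sigma_g).$$

Both estimates in the lemma follow because $\psi$ is $\theta$-strongly convex.

Finally, $g=\nabla f(p^*)$ satisfies $g-\theta(y-p^*)=c(p^*)-c(y)$. The right side has norm at most $\theta\|y-p^*\|$. Squaring gives $\langle g,y-p^*\rangle\ge\frac a2\|g\|^2$, and convexity of $f$ gives (3.1). □

**Lemma D.2** (Inner step). *Suppose $\|\nabla h(w)\|\le G$. A pair returned in line 1 or 2 of Algorithm 2 is a $\frac1{3\lambda}$-step for $\psi$ at $w$. If line 3 is reached and $q=\arg\min\chi$, then $(q,\lambda(w-q))$ is such a step, $\|\nabla F(x)\|\le24G$ and $\|x-q\|\le35G/\Lambda$.*

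*Proof.* In line 1, $\psi$ is $2\lambda$-smooth, and the claim is the usual descent inequality.

For line 2, put $t=1/\lambda$ and $v=\nabla h(w)$. Since $h$ is quadratic,

$$h(u)\ge h(x)+\langle v,u-w\rangle+t\langle v,g\rangle-\frac{\theta t^2}2\|g\|^2.$$

Add Lemma D.4(a), and use $\theta t\le1/4$ and $\|v\|\le\|g\|/8$. This gives

$$\psi(u)-\psi(x)-\langle g+v,u-w\rangle\ge\frac t4\|g\|^2\ge\frac t6\|g+v\|^2.$$

In the remaining case, $\nabla\psi(q)=\lambda(w-q)$, so convexity gives (3.1) with $b=2/\lambda$. Lemma D.4(c) gives $\|\nabla F(x)\|\le24G$. Hence $\|\nabla\chi(x)\|\le24G+G+\Lambda\|x-w\|\le35G$. Conclude by $\Lambda$-strong convexity. □

**Lemma D.3** (Probing). *Suppose $\lambda<L$, $\|\nabla F(x)\|\le40G$, and both $x$ and $z$ lie within $40G/\Lambda$ of $q=\arg\min\chi$. Then (3.3) multiplies $\|z-q\|$ by at most $63/64$.*

*Proof.* Put $H=\nabla^2F(x)$, $u=z-q$ and $v=\nabla\chi(z)$. Then $\kappa\|v\|\le\|u\|$. Gradient descent is nonexpansive and does not increase gradient norms. So $z$, $q$ and all trajectories in (3.3) lie within $80G/\Lambda$ of $x$.

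On that ball, $\|\nabla^2F-H\|\le\omega:=80\rho G/\Lambda$. Since $\lambda<L$, the definition of $\lambda$ gives $\omega/\Lambda\le80/(C_2^2\log\Gamma)\le1$. We can write $v=(H+\Lambda I+E)u$ with $\|E\|\le\omega$.

**Bounding the ideal iteration.** Let $P=\sum_js_j(I-s_jH/K)^K$, so that $\|P\|\le2/\Lambda$. For an eigenvalue $y$ of $H$, the corresponding eigenvalue of $P(H+\Lambda I)$ is at most

$$2+\sum_js_jy\exp(-s_jy)\le4.$$

Here we used $s\exp(-s)\le2\int_{s/2}^s\exp(-s')\,ds'$. Some $j$ has $s_j(y+\Lambda)\in(1/4,1/2]$, and that term alone contributes at least $1/8$, by Bernoulli's inequality. Hence

$$\Big\|I-\frac14P(H+\Lambda I)\Big\|\le\frac{31}{32}.$$

**Bounding the nonlinear error.** Fix $j$ and put $\eta=s_j/K\le1/L$. The difference quotient in (3.3) equals $(I-\eta H_{K-1})\cdots(I-\eta H_0)v$, where $H_k$ is the average Hessian between the two trajectories at step $k$. Each factor has norm at most $1$, and $\|H_k-H\|\le\omega$. By telescoping, the quotient differs from $(I-\eta H)^Kv$ by at most

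$$\omega\sum_{k<K}\eta\|(I-\eta H)^kv\|\le\omega\Big(2+\sum_{k<K}\|\eta H(I-\eta H)^k\|\Big)\|u\|.$$

Each summand on the right is at most $\min\{\eta L,\frac1{k+1}\}\le\frac{2\eta L}{1+\eta L(k+1)}$. Their sum is at most $2\log(1+s_jL)=\mathcal O(\log\Gamma)$.

Sum these errors with weights $s_j$, and include the term $PEu$. The contraction factor is at most $31/32+\mathcal O(\omega\log\Gamma/\Lambda)$, which is at most $63/64$ for large $C_2$. □

*Proof of Theorem B.5.*

**Validity of the steps.** By Lemma D.1, the inner call to Acc starts with gap $\mathcal O(a\sigma_g^2)$. While its steps are valid, Lemma D.5 keeps its next query $w$ within $\mathcal O(a\sigma_g)$ of $p^*$, and hence of $y$. Thus $\|\nabla h(w)\|\le G$ for a large absolute $C_1$. Lemmas D.2 and D.3 then supply the next step. By induction the inner call converges to $p^*$, and Lemma D.1 supplies the outer step.

**Noise and truncation.** Rescale so that $\mu=D=1$. Call a quantity *bounded* if it is at most $\Gamma^{\mathcal O(1)}$. Call it *negligible* if it can be made smaller than any prescribed constant power of $1/\Gamma$, by enlarging the constants in the iteration counts and the noise condition and by shortening the gradient jobs.

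The number of jobs is bounded. By Lemma D.4(d) and Chebyshev's inequality, with probability at least $0.99$ every answer lies within $\nu K\eta_l$ of its noiseless value, for a negligible $\nu$. For the analysis, replace each violating answer by its noiseless value. This changes the run with probability at most $0.01$, and leaves the server's fresh samples independent of the past. Errors then propagate as follows.

1. While step errors are at most $1$, (D.7) shows that $\sqrt{\Psi_k}$ grows by a bounded amount per step. It does not grow at a restart. Hence the queries of Acc stay bounded. The same induction, using (D.3) at $u=\arg\min F$, bounds the trial runs. At bounded points, Lemma D.4(d) gives gradients with negligible error.

2. The least $\varepsilon_0$ for which (D.1) holds is
$$\phi(x)+\phi^*(g-\xi)-\langle g-\xi,y\rangle+\frac b2\|g\|^2,$$
where $\phi^*$ is the convex conjugate. For $\phi=f$ or $\psi$, this expression has bounded gradient on bounded sets. A negligible perturbation of a step therefore has negligible error.

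3. Since $\sigma_g\ge1/\Gamma$, noise changes the threshold tests negligibly relative to $\sigma_g$. The constants in Lemmas D.1–D.3 leave room for this.

4. The contraction in Lemma D.3 amplifies additive errors by at most $64$. So Algorithm 2 returns steps with negligible error, and Lemma D.5 makes $\|p-p^*\|$ negligible. A negligible error in the cached $c(y)$ moves $p^*$ negligibly.

5. In a trial run, define $\ell_k$ and $Z$ using noiseless trajectories from the actual queries $y_k$. The identity $A_{k+1}x_{k+1}=A_kx_k+\alpha_kv_{k+1}$ stays exact, and (D.3)–(D.5) hold up to negligible additive terms. The rerun recovers $Z$ up to negligible error, and $\xi$ still has mean zero.

Thus every outer step satisfies (D.1) with negligible error.

**Combining the bounds.** The initial gap is at most $LD^2/2$. By Lemma D.5, $\mathcal O(\log\Gamma)$ epochs give $\mathbb E[f(\hat x)-f(x^*)]\le\mu\varepsilon^2/100$. Markov's inequality and strong convexity then give the stated success probability.

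There are $\mathcal O(\sqrt{\theta/\mu}\log\Gamma)$ outer steps, each using at most two sweeps. A trial run uses $\mathcal O(1+\sqrt{L/(K\theta)})$ jobs on client 1. An inner call uses $\mathcal O(\sqrt{\lambda/\theta}\log\Gamma)$ steps, each with $\mathcal O(\log^2\Gamma)$ such jobs. The total time is

$$\mathcal O\big(\tau_{\max}\sqrt{\theta/\mu}\,\log\Gamma+\sqrt{\lambda/\mu}\,\log^4\Gamma\big).$$

Since $\delta\le2\lambda_*$, we have $\lambda=\mathcal O((\mu+\lambda_*)\sqrt{\log\Gamma})$, which proves the theorem. □

### D.1. Supporting Lemmas

**Lemma D.4** (Local training). *Let $F$ be convex and $L$-smooth, and let $\eta=t/K\le1/L$. Let $y=z_0,\dots,z_K=x$ be the gradient descent iterates. Put $g=(y-x)/t$ and $\ell(u)=\frac1K\sum_{j<K}[F(z_j)+\langle\nabla F(z_j),u-z_j\rangle]$. Then:*

*(a) $F(u)\ge\ell(u)\ge F(x)+\langle g,u-y\rangle+\frac t2\|g\|^2$ for all $u$.*

*(b) $\|z_j-x\|\le\|y-x\|$ for all $j$.*

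*(c) $\|\nabla F(x)\|\le3\|g\|$.*

*(d) $\|g-\nabla F(y)\|\le tL\|\nabla F(y)\|$, and the SGD iterates $\tilde z_j$ from $y$ satisfy $\mathbb E\|\tilde z_j-z_j\|^2\le t^2\sigma^2/K$.*

*Proof.* The map $I-\eta\nabla F$ is nonexpansive, so $\|\nabla F(z_j)\|$ is nonincreasing. Also $F(z_{j+1})\le F(z_j)-\frac\eta2\|\nabla F(z_j)\|^2$. Expanding a square gives

$$F(z_j)+\langle\nabla F(z_j),u-z_j\rangle\ge F(z_{j+1})+\frac{\|z_{j+1}-u\|^2-\|z_j-u\|^2}{2\eta}.\tag{D.6}$$

Averaging proves (a), and taking $u=x$ proves (b). Summing the first $k$ inequalities at $u=x$ gives

$$\frac{(K-k)\eta}2\|\nabla F(x)\|^2\le F(z_k)-F(x)\le\frac{\|y-x\|^2}{2\eta k}.$$

The choice $k=\lfloor K/2\rfloor$ proves (c) for $K\ge2$. The case $K=1$ follows from monotonicity of the gradient norm.

For (d), $g$ is the average of the $\nabla F(z_j)$, and $\|z_j-y\|\le t\|\nabla F(y)\|$. By nonexpansiveness and unbiasedness, each SGD step increases the mean squared deviation by at most $\eta^2\sigma^2$. □

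**Lemma D.5** (Acceleration). *Let $\phi$ be $m$-strongly convex with minimizer $u^*$, let $b\le1/m$, and let $\phi(x_0)-\phi(u^*)\le E$. Suppose the steps of Acc satisfy (D.1). Each epoch has $n=\mathcal O(1/\sqrt{bm})$ steps, and the expected gap after $j$ epochs is at most $4^{-j}E+3n\varepsilon_0$. If $\xi=0$ and $n\varepsilon_0\le E/8$, every query lies within $\sqrt{8E/m}$ of $u^*$.*

*Proof.* The bounds on $\sqrt{A_{k+1}}-\sqrt{A_k}$ give the estimate for $n$, and show that $A_n\le15/m$. Put

$$\Psi_k=A_k(\phi(x_k)-\phi(u^*))+\frac12\|v_k-u^*\|^2.$$

Apply (D.1) at $x_k$ and $u^*$ with weights $A_k$ and $\alpha_k$. By (D.2),

$$\Psi_{k+1}\le\Psi_k+A_{k+1}\varepsilon_0+\alpha_k\langle\xi_k,u^*-v_k\rangle.\tag{D.7}$$

The last term has mean zero. If an epoch starts with gap $E'$, then $\Psi_0\le2E'/m$. It therefore ends with expected gap at most $E'/4+2n\varepsilon_0$, which gives the rate.

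Under the final hypotheses, every epoch starts with gap at most $E$, and $\Psi_k\le4E/m$ throughout. Since $A_k\ge1/m$, both $x_k$ and $v_k$ lie within $\sqrt{8E/m}$ of $u^*$. So does their convex combination $y_k$. □
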